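# When can a mergeon be recovered?

Claude

*Autonomous unpublished manuscript*

## Abstract

Eldridge, Belkin and Wang proved that the cluster tree of a piecewise Lipschitz graphon can be recovered from a dense sample, with vanishing error at every pair of nodes. We replace their sufficient condition by a necessary and sufficient one. For any measurable graphon with edge probabilities bounded away from one, we compute the least limiting error with which all merge heights can be estimated, under every positive latent density. It is half the largest jump of the mergeon in a weak topology, and it is attained in polynomial time. The relevant topology changes when the average degree passes $\sqrt{n\log n}$. We also give a tuning-free method for a class that contains all piecewise Lipschitz graphons, and show that no single method recovers every recoverable tree.

## 1 Introduction

Once the clusters of a random graph model have been defined, one can ask for which models they can be found from data. For graphons, the definition is due to Eldridge, Belkin and Wang [12]. They attach to each graphon a tree of clusters, and encode it by the *mergeon*, a function that gives the height at which two nodes join. Their notion of consistency is demanding, since the error is a maximum over all pairs of sampled nodes. Their main theorem provides a consistent method when the graph is dense and the graphon is piecewise Lipschitz. The proof uses smoothness to estimate every edge probability.

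In this paper we assume no smoothness, and identify what decides whether the tree can be recovered. We make three contributions.

First, we define two numbers $\Delta_2\le\Delta_1$ that measure the discontinuity of the mergeon. For every graphon, a polynomial-time algorithm has limiting merge distortion at most $\Delta_1$ when the average degree is $\gg\log n$, and at most $\Delta_2$ when it is $\gg\sqrt{n\log n}$.

Second, we prove matching lower bounds, which hold even for estimators that know the graphon. In the worst case over latent densities, the optimal error in the merge heights is $\Delta_1/2$ below degree $\sqrt{n\log n}$ and $\Delta_2/2$ above it. This is our main result, Theorem 3. For trees reported without heights, the answer is exact for all graphons in the sparser regime, and for two broad classes in the denser one.

Third, we examine tuning. One method with no parameters is consistent on a class much larger than the piecewise Lipschitz graphons, at all degrees $\gg\log n$. However, no one method is consistent for all graphons with $\Delta_1=0$.

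**Related work.** The closest work is [12], which builds on the neighborhood smoothing of Zhang, Levina and Zhu [19]. Aalipur and Kilby [1] recently obtained edge-wise confidence intervals for a leave-one-out smoother, under blockwise Lipschitz and identifiability assumptions. Estimation in integrated losses is well understood [5, 13, 16], including for graphons without smoothness [4]. Diao et al. [9] prove model-free consistency of flat partitions in the sense of graph limits. Integrated and graph-limit guarantees allow exceptional nodes, and so do not control the merge distortion. For blockmodels, sharp thresholds are known for exact recovery of communities [2] and of the levels of a hierarchy [10]. We know of no earlier characterization of consistency for the graphon cluster tree.

We borrow several tools. The weak topology on the rows of a graphon, and compactness of the set of rows, were studied by Lovász and Szegedy [17]. The decomposition of a kernel into components is due to Janson [15]. We use edge splitting as in [2], a spectral pilot estimate as in [5], block averaging as in [3], and the universality of exponential kernels [7]. Assembling one hard distribution from a sequence of scales is a classical device; see [8].

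**The density setting.** Cluster trees of densities go back to Hartigan [14], and consistent estimators are given in [6]. The merge distortion was introduced in [11] as a distance between trees equipped with heights. In that setting the sample points are observed, so the topology in which continuity matters is given in advance. In a graph it depends on what the edges reveal about a rare node, and hence on the density of the graph.

**Miscellany.** Proofs are in the appendices. We write $\mu$ for Lebesgue measure, $a_n\ll b_n$ for $a_n/b_n\to0$, and "whp" for "with probability tending to one". Norms and inner products of functions are those of $L^2$. For vectors in $\mathbb R^n$ they are normalized: $\langle a,b\rangle=n^{-1}\sum_u a_ub_u$. The matrix norms $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ are the usual ones.

## 2 The graphon model

Fix a graphon, that is, a symmetric Borel function $W:[0,1]^2\to[0,1]$, and a known sequence $\rho=\rho_n\in(0,1]$. Draw $x_1,\dots,x_n$ independently from a *latent density* $f>0$ on $[0,1]$. Put $P_{uv}=W(x_u,x_v)$ for $u\ne v$, and $P_{uu}=0$. We observe the adjacency matrix $A$ of a graph whose edges are conditionally independent, with probabilities $\rho P_{uv}$. The model of [12] has $\rho=1$ and $f=1$.

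The *row* of $x$ is $W_x=W(x,\cdot)$. Rows belong to
$$\mathcal B=\{p\in L^2:0\le p\le1\}.$$
We give $\mathcal B$ the weak topology, in which $p_k\to p$ if $\int p_kg\to\int pg$ for every integrable $g$. This space is compact and metrizable.

**Definition 1 (Types).** The first and second *types* of a pair $(x,y)$ are
$$\tau_1(x,y)=(W_x,W_y)\in\mathcal B^2,\qquad \tau_2(x,y)=(W_x,W_y,W_xW_y)\in\mathcal B^3.$$

The first type describes where each node has its neighbors. The second also describes where the two nodes have common neighbors. Multiplication is not jointly continuous in the weak topology, so two pairs can be close in first type and far apart in second type.

We say that $W$ has *compact rows* if, after a null set of points is removed, its rows are relatively compact in the $L^2$ norm.

## 3 The graphon cluster tree

**Components and the mergeon.** As in [12], a set $C$ of positive measure is *connected at level $\lambda$* if there is no $R\subset C$ with $0<\mu(R)<\mu(C)$ and $W<\lambda$ almost everywhere on $R\times(C\setminus R)$. The *components* at level $\lambda$ are the connected sets that are maximal up to null sets.

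At each level there are countably many components, and they are essentially disjoint. Each lies in a component at every lower level. We remove one null set so that these relations hold exactly at all rational levels, and put
$$M(x,y)=\sup\{\lambda\in\mathbb Q\cap[0,1]: x,y\text{ lie in one component at level }\lambda\}.$$
We also write $\Gamma(x,y)=M(x,x)-M(x,y)\geq 0$.

**Claim 1.** *The function $M$ agrees almost everywhere with any mergeon of $W$ in the sense of [12]. Moreover:*

1. *$M(x,z)\ge\min\{M(x,y),M(y,z)\}$.*
2. *$W\le M$ almost everywhere.*
3. *If $C$ is a component at level $\lambda$, then $\mu\{y\in C:W(x,y)\ge\lambda\}>0$ for almost every $x\in C$.*
4. *$M(x,y)-M(x',y')\le\max\{\Gamma(x,x'),\Gamma(y,y')\}$.*

**Jumps.** We measure how much the merge height can differ between pairs of nearly the same type.

**Definition 2 (Jumps).** For $j=1,2$, let
$$\Delta_j=\lim_{\eta\downarrow0}\ \operatorname*{ess\,sup}\big\{|M(\xi)-M(\xi')|:\operatorname{dist}(\tau_j(\xi),\tau_j(\xi'))<\eta\big\}.$$
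The essential supremum is over $(\xi,\xi')\in[0,1]^2\times[0,1]^2$, and dist is any metric for the weak topology.

By compactness, the choice of metric does not matter. Clearly $\Delta_2\le\Delta_1$. Replacing $\mu$ by $f\mu$ changes neither the null sets nor the topology of $\mathcal B$. Thus the mergeon and its jumps are the same for all latent densities.

*Example 1.* Let $W=3/4$ within each half of $[0,1]$. Between the halves, let $W$ be any measurable function with values in $[0,1/4]$. Then $M$ is constant on each of the four blocks, and the integral of $W_x$ over the first half shows which half contains $x$. So $\Delta_1=0$, however irregular $W$ may be.

*Example 2.* Let $X=[0,1/2)$, and divide $[1/2,1)$ into intervals $C_1,C_2,\dots$. Let $D_k$ be the set of points of $X$ whose $(k+1)$st binary digit is one. Define $W$ symmetrically to be $3/4$ on each $C_k^2$, to be $1/4$ on $X^2$ and on each $C_k\times D_k$, and to be zero elsewhere. Then $M=3/4$ on $\bigcup_kC_k^2$, and $M=1/4$ elsewhere.

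The rows of points in $C_k$ converge weakly to $\frac18\mathbf 1_X$. Comparing $C_k\times C_k$ with $C_k\times C_{k+1}$ gives $\Delta_1=1/2$. On the other hand, $\int_XW_x$ is $1/8$ for $x\in X$ and $1/16$ otherwise. For $x\in C_k$ and $y\in C_l$, the integral $\int_XW_xW_y$ is $1/64$ if $k=l$ and $1/128$ otherwise. Hence $\Delta_2=0$.

## 4 Notions of consistency

Write $M_{uv}=M(x_u,x_v)$. We consider two losses, according to whether the tree is reported with heights. The *height error* of a symmetric matrix $\hat M$ is
$$\max_{u\ne v}|\hat M_{uv}-M_{uv}|.$$
For a hierarchical clustering $\mathsf C$ of the nodes, let $\mathsf C(u,v)$ be the smallest cluster containing $u$ and $v$. The *merge distortion* of [12] is
$$\max_{u\ne v}\Big(M_{uv}-\min_{w\ne w'\in\mathsf C(u,v)}M_{ww'}\Big).$$
A method is *consistent* in either loss if that loss tends to zero in probability. The argument of [12] establishes consistency in both, and passes from the first to the second by single linkage. We use the following form of that step.

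**Claim 2.** *Let $S$ be symmetric, with $M_{uv}-a\le S_{uv}\le M_{uv}+b$ for all $u\ne v$. Then the single linkage heights of $S$ satisfy the same bounds, and the single linkage clustering has merge distortion at most $a+b$.*

Since the tree does not depend on the latent density, we ask for recovery under each such density.

**Definition 3 (Optimal losses).** Given $W$ and $(\rho_n)$, let $\mathcal E(W)$ be the infimum of all $\epsilon$ with the following property: for every latent density $f>0$, some method has height error at most $\epsilon$ whp. The method may be randomized, and may depend on $W$ and $f$. Define $\mathcal D(W)$ in the same way for merge distortion.

Claim 2 gives $\mathcal D\le2\mathcal E$. By a diagonal argument, either quantity is zero exactly when a consistent method exists for every $f$.

## 5 Consistent algorithms

Our first algorithm starts from a pilot estimate that is accurate only in mean square. Walks in the pilot identify many pairs that merge above a given level. The algorithm then transfers this information to all pairs of similar type, including those on which the pilot is wrong.

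Put $\theta=\sqrt{\log n/(n\rho)}$, which tends to zero under our hypotheses. A subscript on a matrix denotes a row, and $\circ$ is the coordinatewise product.

> **Algorithm 1: Clustering by types.** The parameters are $j\in\{1,2\}$ and $\delta,\gamma>0$.
>
> 1. *Split.* Make each pair of nodes a training pair independently with probability $\theta$. Let $A'$ contain the edges on training pairs, and let $A''=A-A'$.
> 2. *Pilot.* Truncate the spectral decomposition of $A'/(\theta\rho)$ to the $\lceil\theta^{-1/2}\rceil$ eigenvalues of largest modulus. Clip the entries to $[0,1]$ to obtain $\hat P$.
> 3. *Types.* Let $\hat H_{uv}=\exp\langle\hat P_u,\hat P_v\rangle$, and put
> $$Y_v=\frac{\hat HA''_v}{n\rho},\qquad Y_{vv'}=\frac{\hat H(A''_v\circ A''_{v'})}{n\rho^2}.$$
> The distance between ordered pairs $(v,v')$ and $(u,u')$, each of two distinct nodes, is $\|Y_v-Y_u\|+\|Y_{v'}-Y_{u'}\|$. If $j=2$, add $\|Y_{vv'}-Y_{uu'}\|$.
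> 4. *Walks.* For $\lambda\in\Lambda=\{0,\delta,2\delta,\dots\}\cap[0,1]$, let $\hat K_\lambda$ have entries $(\hat P_{uv}-\lambda)_+$. Put
> $$\hat G_\lambda=n\big[(I-\hat K_\lambda/(2n))^{-1}-I\big].$$
> 5. *Transfer.* Let $S_{vv'}$ be the largest $\lambda\in\Lambda$ such that at least $\gamma n^2$ pairs $(u,u')$ within distance $\delta$ of $(v,v')$ have $\hat G_\lambda(u,u')\ge\gamma$. If there is no such level, let $S_{vv'}=0$.
> 6. Return the single linkage clustering of $S$ and its heights.

The running time is polynomial in $n$ and $1/\delta$.

**Theorem 1.** *Let $W$ be any graphon, $f$ any latent density, and $j\in\{1,2\}$. Suppose $n\rho^j\gg\log n$. For every $\epsilon>0$, if $\delta$ is small enough and $\gamma$ is then small enough, Algorithm 1 satisfies whp*
$$M_{vv'}-\epsilon\le S_{vv'}\le M_{vv'}+\Delta_j+\epsilon\qquad\text{for all }v\ne v'.$$
*Consequently, for suitable $\delta_n,\gamma_n\to0$, its merge distortion is at most $\Delta_j+o_P(1)$. Subtracting $\Delta_j/2$ from its heights gives height error at most $\Delta_j/2+o_P(1)$.*

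The parameters here depend on $W$ and $f$. Theorem 4 will show that some such dependence is unavoidable. It can be removed when every row comes close to its maximum on a set that is not too small.

**Definition 4 (Thickness).** A graphon is *thick* if for every $\epsilon>0$ there is $m>0$ such that, for almost every $x$,
$$\mu\{y:W(x,y)\ge\|W_x\|_\infty-\epsilon\}\ge m.$$

> **Algorithm 2: Clustering without parameters.**
>
> 1. Compute the vectors $Y_v$ as above. Let $N(v)$ consist of $v$ and the nodes nearest to it in the distance $\|Y_u-Y_v\|$, with $\lceil\sqrt\theta\,n\rceil$ nodes in all.
> 2. Choose a maximal disjoint family of these sets as classes. Add each remaining node $v$ to the class of a chosen set that meets $N(v)$.
> 3. Let $S_{vv'}$ be the average of $A/\rho$ between the classes of $v$ and $v'$. Return the single linkage clustering of $S$ and its heights.

**Theorem 2.** *Let $W$ be thick and have compact rows, and suppose $n\rho\gg\log n$. Then $\Delta_1=0$, and Algorithm 2 is consistent in both losses for every latent density.*

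Both hypotheses hold if $W$ is uniformly continuous on each block of a finite partition into intervals. Theorem 2 therefore covers every piecewise Lipschitz graphon, and extends the consistency theorem of [12] to sparse graphs.

It also allows discontinuities along curved boundaries. On the latent space $[0,1]^D$, which is measure-isomorphic to $[0,1]$, take $W(x,y)=\varphi(x,y)\mathbf 1\{|x-y|\le r\}$ with $\varphi$ continuous and $r>0$. The rows vary continuously in $L^2$. Thickness follows by shrinking the convex set $\{y\in[0,1]^D:|x-y|\le r\}$ by a fixed factor toward a point of it where $\varphi(x,\cdot)$ is largest.

The degree condition cannot be relaxed to $n\rho=t\log n$ with $t$ fixed. In that regime exact recovery fails for two-block models with close enough parameters [2].

## 6 The limits of consistency

We now state the main result.

**Theorem 3.** *Let $W$ be any graphon, and suppose $\sup_n\rho_n\|W\|_\infty<1$.*

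*(a) If $\log n\ll n\rho\ll\sqrt{n\log n}$, then*
$$\mathcal D(W)=2\mathcal E(W)=\Delta_1.$$

*(b) If $n\rho\gg\sqrt{n\log n}$, and in particular if $\rho=1$, then*
$$\mathcal D(W)\le2\mathcal E(W)=\Delta_2.$$
*If in addition $W$ has compact rows, or has finitely many components at each level, then $\mathcal D(W)=\Delta_2=\Delta_1$.*

*For any $\kappa\in(0,1)$, the lower bounds hold even if only densities $f\ge1-\kappa$ are allowed.*

**Corollary.** *Under these hypotheses, the merge heights can be estimated consistently for every latent density if and only if $\Delta_1=0$ in regime (a), and if and only if $\Delta_2=0$ in regime (b). The same criteria hold for merge distortion in regime (a), and in regime (b) under either additional condition.*

The two regimes really differ. The tree of Example 2 can be recovered under every latent density when $n\rho\gg\sqrt{n\log n}$. When $\log n\ll n\rho\ll\sqrt{n\log n}$, its optimal merge distortion is $1/2$, which is no better than putting all nodes in a single cluster.

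Some bound on the edge probabilities is needed. If $W$ is a disjoint union of infinitely many cliques and $\rho=1$, then $\Delta_2=1$, yet $A_{uv}=M_{uv}$ for all $u\neq v$. Theorems 1 and 2 need no such bound.

Finally, the methods promised by the corollary cannot be combined into one.

**Theorem 4.** *Fix $(\rho_n)$ and let $f=1$. Suppose a method is consistent in merge distortion for every blockmodel with finitely many blocks. Then there is a graphon with compact rows and $\Delta_1=0$ for which*
$$\limsup_n\ \mathbb P(\text{merge distortion}\ge1/4)=1.$$

In particular, thickness in Theorem 2 cannot be replaced by the condition $\Delta_1=0$, whatever algorithm is used.

## 7 Discussion

Recovery at every node is governed by continuity of the mergeon with respect to what the graph reveals about a pair of nodes. Three questions remain.

First, in regime (b) we have only the upper bound $\mathcal D\le\Delta_2$ for graphons that satisfy neither additional condition, although $\mathcal E$ is determined for them. Second, we have not treated degrees of exact order $\log n$ or $\sqrt{n\log n}$. Third, our lower bounds use a latent density close to uniform and a subsequence of sample sizes. They do not characterize consistency under one prescribed density.

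## References

[1] B. Aalipur and R. Kilby. Leave-one-out neighborhood smoothing for graphons: Berry–Esseen bounds and edge-wise confidence intervals. arXiv:2602.02319, 2026.

[2] E. Abbe and C. Sandon. Community detection in general stochastic block models: fundamental limits and efficient recovery algorithms. arXiv:1503.00609, 2015.

[3] E. Airoldi, T. Costa and S. Chan. Stochastic blockmodel approximation of a graphon: theory and consistent estimation. *NIPS*, 2013.

[4] C. Borgs, J. Chayes, H. Cohn and S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. arXiv:1508.06675, 2015.

[5] S. Chatterjee. Matrix estimation by universal singular value thresholding. *Ann. Statist.*, 2015.

[6] K. Chaudhuri and S. Dasgupta. Rates of convergence for the cluster tree. *NIPS*, 2010.

[7] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. *NIPS*, 2010.

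[8] L. Devroye. Any discrimination rule can have an arbitrarily bad probability of error for finite sample size. *IEEE Trans. Pattern Anal. Mach. Intell.*, 1982.

[9] P. Diao, D. Guillot, A. Khare and B. Rajaratnam. Model-free consistency of graph partitioning. arXiv:1608.03860, 2016.

[10] M. Dreveton, D. Kuroda, M. Grossglauser and P. Thiran. When does bottom-up beat top-down in hierarchical community detection? arXiv:2306.00833, 2023.

[11] J. Eldridge, M. Belkin and Y. Wang. Beyond Hartigan consistency: merge distortion metric for hierarchical clustering. *COLT*, 2015.

[12] J. Eldridge, M. Belkin and Y. Wang. Graphons, mergeons, and so on! *NIPS*, 2016. arXiv:1607.01718.

[13] C. Gao, Y. Lu and H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.*, 2015.

[14] J. Hartigan. Consistency of single linkage for high-density clusters. *J. Amer. Statist. Assoc.*, 1981.

[15] S. Janson. Connectedness in graph limits. arXiv:0802.3795, 2008.

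[16] O. Klopp, A. Tsybakov and N. Verzelen. Oracle inequalities for network models and sparse graphon estimation. *Ann. Statist.*, 2017.

[17] L. Lovász and B. Szegedy. Regularity partitions and the topology of graphons. arXiv:1002.4377, 2010.

[18] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[19] Y. Zhang, E. Levina and J. Zhu. Estimating network edge probabilities by neighbourhood smoothing. *Biometrika*, 2017.

## Appendix A. Technical details

**Proof of Claim 1.** We first recall the decomposition into components; compare [15]. The sets $R$ with $W<\lambda$ almost everywhere on $R\times R^c$ form a $\sigma$-algebra $\mathcal I_\lambda$. Each atom is connected at level $\lambda$, since a set disconnecting it would belong to $\mathcal I_\lambda$.

For any $\eta>0$, the nonatomic part can be divided into members of $\mathcal I_\lambda$ of measure at most $\eta$. A connected set is split by no member of $\mathcal I_\lambda$, so it lies in an atom. The components are therefore the atoms. This gives the countability, disjointness and nesting used in Section 3.

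The clusters of [12] at level $\lambda$ are the maximal sets connected at all levels below $\lambda$. Each component at level $\lambda$ lies in such a cluster, and each such cluster lies in a component at every lower level. The two definitions of merge height thus agree almost everywhere.

Part 1 follows from nesting. For part 2, the division above shows that the portion of $\{W\ge\lambda\}$ outside the squares of the atoms has measure at most $\eta$. Let $\eta\to0$, and range over rational $\lambda$. If part 3 failed, a small subset of the exceptional points would disconnect $C$. For part 4, use
$$M(x',y')\ge\min\{M(x',x),M(x,y),M(y,y')\},$$
together with $M(x',x)=M(x,x)-\Gamma(x,x')\ge M(x,y)-\Gamma(x,x')$ and the same bound for $y$. ∎

**Proof of Claim 2.** The height $\hat M_{uv}$ is the maximum, over paths from $u$ to $v$, of the least entry of $S$ along the path. Thus $\hat M\ge S$, and $\hat M\le M+b$ by Claim 1(1). If $w\ne w'$ lie in $\mathsf C(u,v)$, then $\hat M_{ww'}\ge\hat M_{uv}$. Hence $M_{ww'}\ge M_{uv}-a-b$. ∎

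## Appendix B. Clustering by types

In this appendix and the next we take $f=1$. For general $f$, replace $\mu$ by $f\mu$ throughout. Since these finite measures are mutually absolutely continuous, thickness and compactness of rows are also preserved.

We use two concentration facts.

**(H)** If $\psi$ is a fixed bounded measurable function, then uniformly over $v_1,\dots,v_r$,
$$\frac1n\sum_u\psi(x_{v_1},\dots,x_{v_r},x_u)=\int\psi(x_{v_1},\dots,x_{v_r},y)\,dy+o_P(1).$$
This follows from Hoeffding's inequality and a union bound. Changing boundedly many terms, such as those on the diagonal of $P$, does not affect it.

**(B)** Let $B$ be the adjacency matrix of a graph with independent edges of probability at most $q$, where $nq\ge\log n$. Then $\|B-\mathbb EB\|_{\rm op}=O_P(\sqrt{nq\log n})$. Indeed, the matrix Bernstein inequality [18] bounds the probability that this norm exceeds $t$ by $2n\exp(-t^2/(2nq+2t/3))$.

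### B.1 Claims

**Claim 3.** *If $n\rho\gg\log n$, then $\|\hat P-P\|_F=o_P(n)$.*

Let $H(x,y)=\exp\langle W_x,W_y\rangle$, and write $H$ also for its integral operator. For $\xi=(x,y)$ and $\xi'=(x',y')$, put
$$s_1(\xi,\xi')=\|H(W_x-W_{x'})\|+\|H(W_y-W_{y'})\|,$$
$$s_2(\xi,\xi')=s_1(\xi,\xi')+\|H(W_xW_y-W_{x'}W_{y'})\|.$$

**Claim 4.** *There is a compact set $\mathcal B_0\subset\mathcal B$, closed under products and containing almost every row, on which $\|H(p-q)\|$ metrizes the weak topology. Hence*
$$\omega_j(\eta):=\operatorname*{ess\,sup}\{|M(\xi)-M(\xi')|:s_j(\xi,\xi')<\eta\}\longrightarrow\Delta_j\quad\text{as }\eta\downarrow0.$$

For a nonempty set $J$ of nodes, write $W_J=\prod_{v\in J}W_{x_v}$.

**Claim 5.** *If $n\rho^j\gg\log n$, then uniformly over nonempty sets $J,J'$ of at most $j$ nodes,*
$$\|Y_J-Y_{J'}\|=\|H(W_J-W_{J'})\|+o_P(1).$$

Let $K_\lambda=(W-\lambda)_+$. Let $K_\lambda^{(i)}$ be the kernel of its $i$th operator power, and put $G_\lambda=\sum_{i\ge1}2^{-i}K_\lambda^{(i)}$.

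**Claim 6.** *Fix $\lambda\ge0$. Almost everywhere,*
$$M>\lambda\ \Longrightarrow\ G_\lambda>0\ \Longrightarrow\ M\ge\lambda.$$
*If $n\rho\gg\log n$, then $\sum_{u,v}\big(\hat G_\lambda(u,v)-G_\lambda(x_u,x_v)\big)^2=o_P(n^2)$.*

### B.2 Proofs

**Proof of Claim 3.** Write $A'/(\theta\rho)=P+E$. Applying (B) conditionally on the latent points gives $\|E\|_{\rm op}=O_P(n\sqrt\theta)$.

Let $k=\lceil\theta^{-1/2}\rceil$. Let $Q$ and $P_k$ be the rank-$k$ spectral truncations of $P+E$ and $P$. Put $a=\|Q-P\|_F$ and $b=\|P_k-P\|_F$. Since $Q$ is a best rank-$k$ approximation of $P+E$,
$$a^2\le b^2+2\operatorname{tr}\big((Q-P_k)E\big)\le b^2+2\sqrt{2k}\,\|E\|_{\rm op}(a+b).$$
So $a\le b+O_P(n\theta^{1/4})$. Step functions are dense in $L^2([0,1]^2)$, and each yields a sampled matrix of bounded rank. As $k\to\infty$, Markov's inequality gives $b=o_P(n)$. Clipping does not increase the error. ∎

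**Proof of Claim 4.** Let $\phi_l$ be orthonormal eigenfunctions of the integral operator of $W$, for its nonzero eigenvalues $\sigma_l$. They are bounded, since $\sigma_l\phi_l(x)=\langle W_x,\phi_l\rangle$. Let $\mathcal F$ be the $\sigma$-algebra they generate, and let $\mathcal B_0=\mathcal B\cap L^2(\mathcal F)$. This set is weakly compact and closed under products. By the spectral expansion of $W$, it contains almost every row.

If $Hg=0$, then
$$0=\langle g,Hg\rangle=\sum_{r\ge0}\frac1{r!}\Big\|\int g(x)W_x^{\otimes r}\,dx\Big\|^2.$$
Pairing the tensors with $\phi_{l_1}\otimes\dots\otimes\phi_{l_r}$ shows that $g$ is orthogonal to all polynomials in the $\phi_l$. These polynomials are dense in $L^2(\mathcal F)$, so $H$ is injective on $L^2(\mathcal F)$.

Since $H$ is a compact operator, it is weak-to-norm continuous on $\mathcal B_0$. A continuous injection from a compact space to a metric space is a homeomorphism onto its image. ∎

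**Proof of Claim 5.** Let $H_n=(H(x_u,x_v))_{u,v}$. All entries of $\hat H$ and $H_n$ lie in $[1,e]$. By (H), uniformly in $u$ and $v$,
$$|\hat H_{uv}-(H_n)_{uv}|\le e\big(\|\hat P_u-P_u\|+\|\hat P_v-P_v\|\big)+o_P(1).$$
Claim 3 then gives $\|\hat H-H_n\|_F=o_P(n)$.

Condition on the latent points, the split and $A'$. Each coordinate of $Y_J$ is a sum of independent nonnegative terms. Each term is at most $e/(n\rho^{|J|})$, and the total mean is at most $e$. By Bernstein's inequality and a union bound over $O(n^3)$ coordinates, all coordinates are within $o_P(1)$ of their conditional means.

Let $P_J$ be the coordinatewise product of the rows $P_v$, $v\in J$. Whp every node is in at most $2\theta n$ training pairs. On that event, the conditional mean of $Y_J$ is within $4e\theta$ of $\hat HP_J/n$ in every coordinate. Therefore, uniformly in $J$,
$$\|Y_J-H_nP_J/n\|=o_P(1).$$
By (H), coordinate $u$ of $H_nP_J/n$ is $(HW_J)(x_u)+o_P(1)$, uniformly in $u$ and $J$. Apply (H) once more, to the square of $H(W_J-W_{J'})$. ∎

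**Proof of Claim 6.** If $G_\lambda(x,y)>0$, then either $W(x,y)>\lambda$, or for some length a positive measure of walks from $x$ to $y$ have $W>\lambda$ at every step. For almost every such $(x,y)$, Fubini's theorem and Claim 1(1,2) give $M(x,y)\ge\lambda$.

For the first implication, let $C$ be a component at a rational level $\lambda'>\lambda$. Put $R_x=\{y:G_\lambda(x,y)>0\}$. We have
$$\int G_\lambda(x,y)K_\lambda(y,z)\,dy\le2G_\lambda(x,z).$$
Thus $K_\lambda=0$ almost everywhere on $R_x\times R_x^c$, and so $R_x\in\mathcal I_{\lambda'}$. By Claim 1(3), $R_x$ meets $C$ in positive measure for almost every $x\in C$. Since $C$ is an atom, $R_x$ contains almost all of it. Now range over the countably many $\lambda'$ and $C$.

For the last assertion, let $K_n$ have entries $(P_{uv}-\lambda)_+$. Both $K_n$ and $\hat K_\lambda$ have operator norm at most $n$. For fixed $i$, telescoping gives
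$$n^{1-i}\|\hat K_\lambda^i-K_n^i\|_F\le i\|\hat P-P\|_F=o_P(n).$$
By (H) and induction on $i$, the off-diagonal entries of $n^{1-i}K_n^i$ equal $K_\lambda^{(i)}(x_u,x_v)+o_P(1)$ uniformly. Finally,
$$\hat G_\lambda=\sum_{i\ge1}2^{-i}n^{1-i}\hat K_\lambda^i,$$
and the entries of the $i$th term are at most $2^{-i}$. We may therefore pass to the limit term by term. ∎

**Proof of Theorem 1.** Fix $\delta>0$. By Claim 5, whp all distances in Step 3 are within $\delta/4$ of the corresponding values of $s_j$.

*Upper bound.* Fix any $\gamma>0$. By Claim 6, for each of the finitely many $\lambda\in\Lambda$, only $o_P(n^2)$ pairs have both $\hat G_\lambda(u,u')\ge\gamma$ and $M_{uu'}<\lambda$.

Suppose $S_{vv'}=\lambda>0$. At least $\gamma n^2$ pairs are counted in Step 5, and at most $4n$ of them contain $v$ or $v'$. So one of them, $(u,u')$, is disjoint from $\{v,v'\}$ and has $M_{uu'}\ge\lambda$. Its $s_j$-distance from $(v,v')$ is less than $2\delta$. Almost surely, the essential supremum defining $\omega_j(2\delta)$ bounds every such quadruple of distinct sampled nodes. Hence whp, for all $v\ne v'$,
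$$S_{vv'}\le M_{vv'}+\omega_j(2\delta).$$

*Lower bound.* By compactness, we can divide $\{M>0\}$, up to a null set, into finitely many cells of positive measure with two properties. Each cell has $s_j$-diameter at most $\delta/2$. On each cell, $\lambda<M\le\lambda+\delta$ for some $\lambda\in\Lambda$ belonging to that cell.

By Claim 6, $G_\lambda>0$ almost everywhere on the cell. So for all small enough $\gamma$, the part of each cell on which $G_\lambda\ge2\gamma$ has measure greater than $2\gamma$. By the law of large numbers for pairs and Claim 6, whp each cell contains at least $\gamma n^2$ sampled pairs with $\hat G_\lambda\ge\gamma$.

These pairs are counted in Step 5 for every sampled pair $(v,v')$ in the cell. Thus $S_{vv'}\ge\lambda\ge M_{vv'}-\delta$. If $M_{vv'}=0$, the bound $S_{vv'}\ge M_{vv'}-\delta$ is trivial.

Choose $\delta\le\epsilon$ with $\omega_j(2\delta)\le\Delta_j+\epsilon$ to obtain the first assertion. The rest follows from Claim 2 and a diagonal argument. The parameters may be taken to decrease so slowly that $\delta_n\ge1/n$. ∎

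## Appendix C. Clustering without parameters

By an *$\eta$-partition* we mean a finite partition of almost all of $[0,1]$ into cells of positive measure, such that the rows in each cell have norm diameter at most $\eta$. If $W$ has compact rows, one exists for every $\eta>0$.

Let $\Pi$ be the orthogonal projection onto vectors that are constant on the classes of Algorithm 2. Then $S=\Pi A\Pi/\rho$.

**Claim 7.** *Suppose $W$ has compact rows and $n\rho\gg\log n$. Then each of the following is $o_P(1)$:*
$$\max_{u,v\text{ in one class}}\|W_{x_u}-W_{x_v}\|,\qquad \max_{u,v}|(S-\Pi P\Pi)_{uv}|,\qquad \max_v\|S_v-P_v\|.$$

*Proof.* Fix an $\eta$-partition. Whp each cell has more than $\lceil\sqrt\theta\,n\rceil$ nodes. By Claim 5, every $N(v)$ then has radius at most $e\eta+o_P(1)$ about $v$. As $\eta$ is arbitrary, the largest radius is $o_P(1)$. Each class has diameter at most six times this radius.

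On the compact norm closure of the rows, the metrics $\|H(p-q)\|$ and $\|p-q\|$ are uniformly equivalent. With Claim 5, this proves the first assertion.

Each class has at least $\sqrt\theta\,n$ nodes. By (B), the second quantity is at most
$$\|A/\rho-P\|_{\rm op}/(\sqrt\theta\,n)=O_P(\sqrt\theta).$$

The first assertion and (H) show that all rows of $P-\Pi P$ have norm $o_P(1)$, uniformly. Transposing, we find that the average of $\|P_v-\Pi P_v\|^2$ over $v$ is $o_P(1)$. So each cell of the $\eta$-partition contains a node for which this norm is $o_P(1)$. Since $I-\Pi$ is a contraction, (H) gives
$$\max_v\|P_v-\Pi P_v\|\le\eta+o_P(1).$$
Row $v$ of $\Pi P\Pi$ is obtained by applying $\Pi$ to row $v$ of $\Pi P$. As $\eta$ is arbitrary, the third assertion follows. ∎

**Proof of Theorem 2.** Write $h(x)=\|W_x\|_\infty$. By Claim 1(3), $M(x,x)\le h(x)$ for almost every $x$. Fix $\epsilon>0$, take $m$ from Definition 4, and put $\eta=\epsilon\sqrt m/2$. For $x,x'$ outside a null set with $\|W_x-W_{x'}\|\le\eta$, Chebyshev's inequality gives
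$$\mu\{y:\min(W(x,y),W(x',y))\ge h(x)-2\epsilon\}\ge3m/4.\tag{1}$$
By Claim 1(1,2), it follows that $\Gamma(x,x')\le2\epsilon$. The weak and norm topologies agree on the compact closure of the rows, so Claim 1(4) yields $\Delta_1=0$.

*Upper bound.* Let $u$ and $u'$ lie in the classes of $v$ and $v'$. By Claims 1 and 7, whp $P_{uu'}\le M_{uu'}\le M_{vv'}+2\epsilon$ for all such nodes. Averaging and using Claim 7 gives $S_{vv'}\le M_{vv'}+3\epsilon$. The single linkage heights $\hat M$ obey the same bound.

*Lower bound.* Fix an $\eta$-partition with cells $R_a$. All statements that follow hold simultaneously whp.

Let $v\ne v'$ lie in one cell. By (1) and (H), at least $mn/2$ nodes $u$ have $P_{vu},P_{v'u}\ge h(x_v)-2\epsilon$. By Claim 7, for some such $u\notin\{v,v'\}$, both entries of $S$ are within $\epsilon$ of those of $P$. Hence
$$\hat M_{vv'}\ge h(x_v)-3\epsilon.\tag{2}$$

Let $w_{ab}$ be the essential supremum of $W$ on $R_a\times R_b$. A positive fraction of all sampled pairs lie in this rectangle and have $P_{uu'}\ge w_{ab}-\epsilon$. By Claim 7, one of them has $S_{uu'}\ge w_{ab}-2\epsilon$. Almost surely $h(x_u),h(x_{u'})\ge P_{uu'}$. Applying (2) at $u$ and at $u'$ gives
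$$\hat M_{vv'}\ge w_{ab}-4\epsilon\quad\text{whenever }v\ne v',\ x_v\in R_a,\ x_{v'}\in R_b.\tag{3}$$

Now suppose $x_v$ and $x_{v'}$ lie in a component $C$ at a rational level $\lambda$. Almost surely, their cells meet $C$ in positive measure. Form a graph on all cells that do so, joining $a$ to $b$ when $w_{ab}\ge\lambda$ and allowing loops. Since $C$ is connected, this graph is connected and has an edge at every vertex.

Every cell contains a sampled node. We can therefore apply (3) along a walk of positive length, and obtain $\hat M_{vv'}\ge\lambda-4\epsilon$. Thus $M-4\epsilon\le\hat M\le M+3\epsilon$ off the diagonal. The matrices $S$ and $\hat M$ have the same single linkage clustering, so Claim 2 completes the proof. ∎

## Appendix D. Lower bounds

### D.1 Claims

Theorem 3 is trivial if $W=0$ almost everywhere. Otherwise, replace $(W,\rho)$ by $(W/\|W\|_\infty,\rho\|W\|_\infty)$. This preserves the law of the graph, and scales all losses and jumps equally. In proving Theorem 3 we may thus assume $\sup_n\rho_n<1$.

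Call a sequence of sets of positive measure *shrinking* if the norm diameter of their rows tends to zero. A *representative* of a set is the row of one of its points.

**Claim 8.**

*(i) If $0<g<\Delta_1$, there are shrinking sequences $U_k,V_k$ and rational levels $\lambda_k$ with the following properties. The set $U_k$ lies in a component at level $\lambda_k$, and $M\le\lambda_k-g$ on $U_k\times V_k$. Representatives $a_k$ of $U_k$ and $b_k$ of $V_k$ converge weakly to the same limit $p$.*

*(ii) If $0<g<\Delta_2$, there are shrinking sequences $U_k,U_k',V_k,V_k'$ and levels $\lambda_k$ such that $M\ge\lambda_k$ on $U_k\times U_k'$ and $M\le\lambda_k-g$ on $V_k\times V_k'$. The second types of pairs in these two rectangles converge to a common limit.*

The next claim makes a single sample size difficult, by a very small change of the density.

**Claim 9.** *Consider the following three cases.*

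1. *$n\rho^2\ll\log n$ and $0<g<\Delta_1$. Failure means merge distortion at least $g$.*
2. *$0<g<\Delta_2$. Failure means height error at least $g/2$.*
3. *$W$ has compact rows or finitely many components at each level, and $0<g<\Delta_1$. Failure means merge distortion at least $g$.*

*In each case there are $c>0$ and $n_0$ with the following property. For every $n\ge n_0$ and every latent density $f$, there is a density $f'\ge(1-2n^{-7/8})f$ under which every method fails at sample size $n$ with probability at least $c$.*

### D.2 Proofs

**Proof of Claim 8.** (i) By Claim 1(4), for every $k$ the set
$$\{(x,y):\operatorname{dist}(W_x,W_y)<1/k,\ \Gamma(x,y)>g\}$$
has positive measure. Each of its points lies in a rectangle $C\times(C')^c$, where $C\subset C'$ are components at rational levels $\lambda$ and $\lambda'<\lambda-g$. On this rectangle $M\le\lambda'$.

There are countably many such rectangles. By separability of $L^2$, we may divide their sides into countably many sets whose rows have diameter at most $1/k$. One resulting rectangle $U_k\times V_k$ meets the displayed set in positive measure. Choose the representatives from a pair in that intersection, and pass to a weakly convergent subsequence.

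(ii) At a rational level, the pairs that share a component form a countable union of rectangles, and so do the pairs that do not. Apply the same argument to the quadruples $(\xi,\xi')$ whose second types are within $1/k$ and which have $M(\xi)-M(\xi')>g$. ∎

**Proof of Claim 9.** We begin with the construction common to all three cases.

*Marks and open pairs.* Given sets $Z_1,\dots,Z_L$ of positive measure, with $L\le2n^{1/8}$, put
$$f'=\Big(1-\frac Ln\Big)f+\frac1n\sum_{i=1}^L\frac{\mathbf 1_{Z_i}}{\mu(Z_i)}.$$
To sample from $f'$, give a node mark $i$ with probability $1/n$ for each $i$, and leave it unmarked otherwise. A node with mark $i$ is uniform on $Z_i$. An unmarked node has density $f$.

Independently, declare each pair of nodes *open* with probability $\rho$. An open pair $uv$ becomes an edge with probability $W(x_u,x_v)$, and other pairs are not edges.

Condition on the marks, the latent points of marked nodes, and the open pairs. Suppose that no pair of marked nodes is open. The probability of a given graph is then
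$$\int F(y)\prod_{u\text{ unmarked}}Q_u(y_u)\,dy.\tag{4}$$
Here $F$ is integrable, and accounts for the densities of the unmarked nodes and the pairs among them. The function $Q_u$ is a product over the marked nodes $v$ for which $uv$ is open. Its factor is $W_{x_v}$ if $uv$ is an edge, and $1-W_{x_v}$ otherwise.

We need two properties of (4).

- It is jointly continuous in the functions $Q_u\in\mathcal B$ for the weak topology. To see this, approximate $F$ in $L^1$ by finite sums of product functions. Expanding each $Q_u$ shows that (4) is a weakly continuous function of the products $W_J$, where $J$ ranges over sets of marked nodes having open pairs to a common unmarked node.
- Replacing one marked row $W_x$ by $a\in\mathcal B$ changes it by at most $n\int|W_x-a|f$. So for fixed $n$, when taking limits along shrinking sequences, we may replace rows by representatives.

*The testing argument.* In each case we specify an event $\mathcal G$ that depends only on the marks and the open pairs, and excludes open pairs between marked nodes. Its probability does not depend on $f$ or on the sets $Z_i$, and is bounded below for large $n$.

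For fixed $n$, the joint law of the marks, open pairs and graph, restricted to $\mathcal G$, is a finite vector. We show that it has a limit, possibly an iterated one, along suitable choices of the $Z_i$. In the limit, two or three markings of certain nodes are equally likely given the graph and the identity of those nodes. A method that does not fail determines which marking occurred.

In the limit, every guessing rule therefore errs with probability at least $\mathbb P(\mathcal G)/2$. Choose the sets so that the vector is within $\mathbb P(\mathcal G)/6$ of its limit in $\ell^1$. Every method then fails with probability at least $\mathbb P(\mathcal G)/3$.

For clusterings we use the following observation. If $M_{uv}\ge M_{uw}+g$, then a clustering with distortion less than $g$ has $w\notin\mathsf C(u,v)$. Among three nodes, at most one lies outside the smallest cluster containing the other two. Hence such a clustering identifies $w$ from the unordered triple.

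*Case 1.* Take the sequences of Claim 8(i). Pass to a subsequence along which $a_k^\alpha b_k^\beta$ converges weakly to some $p_{\alpha\beta}$, for all integers $\alpha,\beta\ge0$. Note that $p_{10}=p_{01}=p$.

Use $m=\lfloor n^{1/8}\rfloor$ groups of two marks, where group $i$ has the sets $U_{k_i}$ and $V_{k_i}$. Call a group *hidden* if it has exactly two $U$-nodes and one $V$-node, and no unmarked node has open pairs to two of these three. Let $\mathcal G$ be the event that some group is hidden and no pair of marked nodes is open.

We check that $\mathbb P(\mathcal G)\to1$. The expected number of open pairs of marked nodes is at most $4m^2\rho$, which tends to zero. One group has the required node counts with probability tending to $e^{-2}/2$, and two given groups both do with probability tending to its square. By Chebyshev's inequality, whp at least $m/20$ groups have these counts. Given the marks, these groups are hidden independently, each with probability at least
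$$(1-3\rho^2)^n=n^{-o(1)}.$$
So whp one of them is hidden.

Now fix $n$. Let $k_m\to\infty$, then $k_{m-1}\to\infty$, and so on down to $k_1$. Multiplication by a fixed bounded function is weakly continuous. Therefore $\prod_i a_{k_i}^{\alpha_i}b_{k_i}^{\beta_i}$ has iterated limit $\prod_i p_{\alpha_i\beta_i}$, and (4) has an iterated limit.

A hidden group contributes at most one node to each relevant set $J$. That node contributes the factor $p$, whichever mark it has. Permuting the marks within the first hidden group thus preserves the limit law, and it does not change which groups are hidden. The three choices of its $V$-node are equally likely in the limit, while a clustering with distortion less than $g$ identifies that node.

*Case 2.* Use the four sets $U_k,U_k',V_k,V_k'$ of Claim 8(ii), in that order. Let $\mathcal G$ be the event that exactly two nodes are marked, their marks are $\{1,2\}$ or $\{3,4\}$, and their pair is not open. Then
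$$\mathbb P(\mathcal G)=2\,\frac{n-1}{n}\Big(1-\frac4n\Big)^{n-2}(1-\rho),$$
which is bounded below. On $\mathcal G$, expression (4) is a continuous function of the second type of the marked pair. As $k\to\infty$, exchanging marks $1,2$ with marks $3,4$ therefore preserves the limit law. An estimate with error less than $g/2$ distinguishes the two markings, by comparison with $\lambda_k-g/2$.

*Case 3.* Use three marks. Let $\mathcal G$ be the event that each is used exactly once and none of the three marked pairs is open. Its probability is $(e^{-3}+o(1))(1-\rho)^3$. It suffices to choose the sets so that
$$M(z_1,z_2)\ge M(z_1,z_3)+g\quad\text{on }Z_1\times Z_2\times Z_3,\tag{5}$$
and so that each product $W_J$ tends to $p^{|J|}$. The limit law is then invariant under permutations of the marks.

If $W$ has compact rows, take $(Z_1,Z_2,Z_3)=(U_k,U_k,V_k)$ from Claim 8(i). The representatives converge in norm, so their products converge as required.

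If there are finitely many components at each level, apply Claim 8(i) with some $g'\in(g,\Delta_1)$. Along a subsequence, one rational $\lambda$ satisfies
$$\lambda_k-(g'-g)<\lambda\le\lambda_k\quad\text{for all }k.$$
Along a further subsequence, all $U_k$ lie in the same component at level $\lambda$. Then $M\ge\lambda$ on every $U_k\times U_l$. For $x\in U_k$, $y\in V_r$ and $z\in U_r$, we have
$$\min\{M(z,x),M(x,y)\}\le M(z,y)<\lambda-g,$$
and so $M(x,y)<\lambda-g$. Thus $(U_k,U_l,V_r)$ satisfies (5) for all $k,l,r$. Letting $r\to\infty$, then $l\to\infty$, and then $k\to\infty$ gives the required limits of products. ∎

**Proof of Theorem 3.** Claim 2 and Theorem 1 give $\mathcal D\le2\mathcal E\le\Delta_1$ in regime (a), and $\mathcal D\le2\mathcal E\le\Delta_2$ in regime (b).

For the lower bounds, fix a case of Claim 9 and a value of $g$. Choose $n_0\le n_1<n_2<\cdots$ growing so quickly that
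$$\sum_{k\ge1}2n_k^{-7/8}\le\kappa,\qquad n_k\sum_{l>k}n_l^{-7/8}\to0.$$
Start with $f_0=1$. Obtain $f_k$ from $f_{k-1}$ by applying Claim 9 at sample size $n_k$. Then $\|f_k-f_{k-1}\|_1\le4n_k^{-7/8}$, so $f_k$ converges in $L^1$ to a density $f\ge1-\kappa$.

Samples of size $n_k$ from $f$ and from $f_k$ differ in total variation by at most $n_k\|f-f_k\|_1$, which tends to zero. Under this one density $f$, every method therefore fails at size $n_k$ with probability at least $c-o(1)$.

Let $g$ increase to its upper limit. Case 1 gives $\mathcal D\ge\Delta_1$ in regime (a). Case 2 gives $2\mathcal E\ge\Delta_2$. Under either additional condition in (b), case 3 gives $\mathcal D\ge\Delta_1\ge\Delta_2$. Together with the upper bounds, these prove all the equalities. ∎

**Proof of Theorem 4.** Let $X_1=[0,1/3)$, $X_2=[1/3,2/3)$ and $X_3=[2/3,1)$. Divide $X_3$ into consecutive intervals $I_1,I_2,\dots$. Given numbers $1/4\ge e_1>e_2>\cdots>0$, define $W$ symmetrically as follows:

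- $W=3/4$ on $X_1^2$ and on each $I_k\times[0,e_k)$;
- $W=1/2$ on the rest of $(X_1\cup X_2)^2$;
- $W=1/4$ elsewhere.

Define $W^{(k)}$ in the same way, using only the rectangles $I_l\times[0,e_l)$ with $l<k$. This is a blockmodel with finitely many blocks.

We choose the $e_k$ inductively. Given $e_1,\dots,e_{k-1}$, take $n_k\ge2$, larger than all earlier choices, so that the following holds under $W^{(k)}$ with probability at least $1-1/k$: the method has distortion less than $1/4$, and there are nodes $u,v,w$ with latent points in $X_1,X_2,I_k$ respectively. Put $e_k=n_k^{-2}$.

Under $W^{(k)}$ we have $M_{uv}=1/2$ and $M_{uw}=1/4$. On the event just described, $w\notin\mathsf C(u,v)$, and hence $v\in\mathsf C(u,w)$. Under $W$ we have $M_{uw}=3/4$ and $M_{uv}=1/2$, so the same clustering has distortion at least $1/4$.

The two graphs can be coupled, with the same latent points, to agree unless some point falls in $[0,e_k)$. That has probability at most $1/n_k$. The method thus fails for $W$ at size $n_k$ with probability at least $1-1/k-1/n_k$.

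The distinct rows of $W$ form finitely many norm-convergent sequences, so $W$ has compact rows. Its mergeon is constant on each $X_a\times X_b$. The mean of $W_x$ over $[1/4,1/3)$ is $3/4$, $1/2$ or $1/4$, according as $x$ lies in $X_1$, $X_2$ or $X_3$. Hence $\Delta_1=0$. ∎
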